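# Beyond the Hybrid Argument: A Neyman–Pearson Lemma for Efficient Tests with Optimal Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neyman–Pearson lemma says that $k$ samples are best tested by scoring each one separately and adding the scores. The optimal score can be intractable even when an efficient test that reads all samples jointly does well. We determine the cost of replacing such a test by a sum of scores. Any test with errors $\alpha,\beta$ is matched, up to errors $(1+\epsilon)\alpha+\delta$ and $(1+\epsilon)\beta+\delta$, by a score that calls the test $O(k\log(1/\delta)/\epsilon^2)$ times. Known reductions use on the order of $(k/\delta)^2$ calls or more. For fixed $\epsilon$ our bound is optimal among black-box reductions, even those with advice. When the errors of the given test are $o(\delta)$, the cost of reaching error $\delta$ is $(8/\pi^2+o(1))\,k\ln(1/\delta)$ calls per sample. As consequences, the Jensen–Shannon value of a single-sample discriminator governs the trade-off between samples and computation, and the error exponents of efficient tests are single-sample quantities. We also show how to learn the score from data.

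## 1 Introduction

There are two ways to tell two data sources apart. One can score each sample separately, as in adversarial training [1] and classifier two-sample tests [2]. Or one can inspect a whole batch, as in packed discriminators [3] and collision tests [4].

For two fixed distributions and unlimited computation, batches offer nothing extra: the sum of log-likelihood ratios is optimal. With limited computation this argument fails, because the likelihood ratio may be hard to evaluate. This raises a basic question. *Given a good joint test, how much computation does an equally good sum of scores need?*

The hybrid argument [5] gives a score that calls the test once, but it needs about $k^2$ samples in place of $k$. Marcussen, Putterman and Vadhan [6] used multicalibration to keep the sample size at $k$, with additive loss $\delta$ and $\mathrm{poly}(k/\delta)$ calls per sample. Dwork and Tankala [7] showed that calibrated multiaccuracy suffices, which gives on the order of $(k/\delta)^2$ calls. These results leave the true overhead open. Their bounds also become exponential when the errors to be matched are exponentially small, which is the usual situation when $k$ is large.

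In this work we determine the overhead (Sec. 3.1). For any fixed relative loss it is $\Theta(k\log(1/\delta))$, and for accurate tests we identify the leading constant. This improves the dependence on $k$ quadratically and the dependence on $\delta$ exponentially.

**Theoretical Insights:** (I) With $q$ calls to a $k$-sample test of constant advantage, a single-sample discriminator reaches Jensen–Shannon value $\Omega(\min\{q,k\}/k^2)$. This gives the optimal trade-off between samples and calls (Sec. 3.2.1). (II) The Chernoff and Stein exponents of efficient joint tests are attained by efficient single-sample scores (Sec. 3.2.2).

**Algorithmic Implications:** The score is computed by a narrow branching program built from three simple rules. A polynomial-time algorithm learns it from samples and black-box access to the test (Sec. 4).

## 2 Hybrid-Argument based Theory

Let $P$ and $Q$ be distributions on a finite set $\mathcal X$. A *test* is a map $T:\mathcal X^k\to\{0,1\}$. Its errors and its risk under weights $w_0,w_1>0$ with $w_0+w_1=1$ are

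$$\alpha(T)=P^k(T=1),\qquad \beta(T)=Q^k(T=0),\qquad R_w(T)=w_0\alpha(T)+w_1\beta(T).$$

Its *advantage* is $1-\alpha(T)-\beta(T)$. A *section* $T_{i,z}:\mathcal X\to\{0,1\}$ is obtained by fixing all arguments except the $i$-th to a *context* $z\in\mathcal X^{k-1}$. Evaluating a section costs one call to $T$.

An *additive test* with score $s:\mathcal X\to\mathbb R$ has the form

$$\varphi(x_1,\dots,x_k)=\mathbf 1\Big\{\sum_i s(x_i)>c\Big\},$$

where the threshold $c$ may be randomized independently of the data. We write $P_s,Q_s$ for the laws of $s(x)$. Logarithms are natural.

The hybrid argument replaces $P$ by $Q$ one coordinate at a time, which gives

$$1-\alpha(T)-\beta(T)\le k\max_{i,z}\big|Q(T_{i,z}=1)-P(T_{i,z}=1)\big|. \tag{1}$$

The reductions in [6, 7] first replace $(P,Q)$ by a pair with a tractable likelihood ratio that is indistinguishable from it up to advantage $\xi$. By (1) this costs $O(k\xi)$ on $k$ samples, so they need $\xi\approx\delta/k$. The regularity lemma [8] then uses on the order of $\xi^{-2}$ calls.

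### 2.1 Single-Sample Advantage Does Not Determine the Risk

Two standard examples show what is lost by measuring single samples through their advantage.

**Counterexample 1.** The pairs $(\mathrm{Bern}(0),\mathrm{Bern}(a))$ and $(\mathrm{Bern}(\frac12),\mathrm{Bern}(\frac12+a))$ both have single-sample advantage $a$. The first needs $\Theta(1/a)$ samples and the second $\Theta(1/a^2)$.

**Counterexample 2.** Let $Q=\mathrm{Bern}(\frac12)$, $P=\mathrm{Bern}(e^{-n})$ and $P'=\mathrm{Bern}(e^{-2n})$. No function separates $P$ from $P'$ with advantage above $e^{-n}$. Yet the Stein exponents $D_{\rm KL}(Q\|P)$ and $D_{\rm KL}(Q\|P')$ are $n/2+O(1)$ and $n+O(1)$. An indistinguishable replacement therefore need not preserve small errors.

## 3 Additive Tests with Optimal Overhead and Theoretical Insights

### 3.1 Upper and Lower Bounds

Let $\mathcal F$ be a class of Boolean functions on $\mathcal X$. A *program of length $q$ over $\mathcal F$* is a layered graph with one start node and paths of at most $q$ edges. Each nonterminal node $u$ holds a function $f_u\in\mathcal F$, and an input $x$ leaves $u$ along the edge $f_u(x)$. The score $s(x)$ is the number stored at the terminal node reached. The *width* is the largest size of a layer.

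**Theorem 1 (Upper Bound).** *Let $\delta\in(0,\frac12]$, and choose $(C,q)$ in one of two ways:*

$$\text{(a)}\quad C=\frac{e^{\tau/4}}{1-\sin\tau},\quad q=\Big\lceil\frac{2k\ln(1/\delta)}{\tau^2}\Big\rceil\quad\text{for some }\tau\in(0,\tfrac\pi2);\qquad\quad \text{(b)}\quad C=1,\quad q=\Big\lceil\frac{2k}{\delta^2}\Big\rceil .$$

*For all $P,Q,\mathcal F$ there is a score $s$, computed by a program over $\mathcal F$ of length $q$ and width $\mathrm{poly}(k,q)$, with the following property. For every test $T$ whose sections lie in $\mathcal F$, some additive test $\varphi$ with score $s$ satisfies*

$$\alpha(\varphi)\le C\alpha(T)+\delta,\qquad \beta(\varphi)\le C\beta(T)+\delta .$$

*In particular, for $\epsilon\in(0,1]$, taking $\tau=\epsilon/3$ gives $C\le1+\epsilon$ with $q=\lceil18k\ln(1/\delta)/\epsilon^2\rceil$.*

Suppose $\mathcal X=\{0,1\}^n$, $T$ has a circuit of size $S$, and $\mathcal F$ is the set of its sections. Each layer is then a table lookup followed by one call to $T$, so the score has a circuit of size $qS+\mathrm{poly}(n,k,q)$. Errors as small as $2^{-\mathrm{poly}(n)}$ are matched within a factor $1+\epsilon$ at polynomial cost.

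The proof does not use that the coordinates are identically distributed. It applies unchanged to $\prod_iP_i$ against $\prod_iQ_i$, with one program for each pair $(P_i,Q_i)$.

Our lower bound covers much more than sums. A *separable test* with $m$ samples and $q$ calls per sample consists of $m$ oracle algorithms and a final rule. Algorithm $j$ sees only $x_j$, makes at most $q$ adaptive calls to $T$ on arbitrary tuples, and outputs a message of any length. The final rule maps the messages to a decision without calling $T$. Computation is unlimited and shared randomness is allowed. A reduction with $b$ bits of advice is a list of $2^b$ such tests, from which one is chosen after $P,Q,T$ are known.

**Theorem 2 (Lower Bound).** *For each $\nu\in(0,1]$ there is $k_0$ such that the following holds for all $k\ge k_0$ and $q,m,b\ge1$. Put*

$$\rho=2^{-2-1/\nu}\exp\Big(-(1+2\nu)\frac{\pi^2qm}{8k^2}\Big),$$

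*and let $\mathcal X=[N]\times\{0,1\}$ with $N\ge40\,bqkm^2/\rho^2$. For every list of $2^b$ separable tests with $m$ samples and $q$ calls per sample, there are $P,Q$ and a $k$-sample test $T$ with*

$$\alpha(T)=0,\qquad\beta(T)\le k^2/N,$$

*such that every test in the list has $\alpha+\beta>\rho$.*

Taking $m=k$ shows that the order $k\log(1/\delta)$ in Theorem 1(a) is necessary. For accurate tests the constants agree as well.

**Corollary 1.** *Let $k\to\infty$ and $\delta\to0$, and consider tests with $\alpha(T)+\beta(T)=o(\delta)$. Then*

$$q=\Big(\frac8{\pi^2}+o(1)\Big)\,k\ln\frac1\delta$$

*calls per sample suffice for an additive $k$-sample test with $\alpha+\beta\le\delta$. On large domains this many calls are necessary for any separable $k$-sample test, even with $|\mathcal X|^{1/2}$ bits of advice.*

### 3.2 Theoretical Applications

#### 3.2.1 Application I: Sample Complexity and the Jensen–Shannon Value

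The Jensen–Shannon divergence $D_{\rm JS}(P_s\|Q_s)$ is the supremum of the adversarial objective

$$\tfrac12\mathbb E_Q\ln(2d)+\tfrac12\mathbb E_P\ln\big(2(1-d)\big)$$

over discriminators $d$ that are functions of $s$ [1].

**Theorem 3.** *If a $k$-sample test $T$ has advantage at least $\gamma>0$, then for every $q\ge1$ there is a program over its sections, of length $q$ and width $\mathrm{poly}(k,q,1/\gamma)$, with*

$$D_{\rm JS}(P_s\|Q_s)\ge\frac{\gamma^2\min\{q,k\}}{50k^2}.$$

*Conversely, any score $s$ gives, after its values are relabelled, an additive $m$-sample test with $\alpha+\beta\le\exp(-mD_{\rm JS}(P_s\|Q_s))$.*

Thus the efficient sample complexity is the inverse of the best single-sample Jensen–Shannon value, up to constants and an overhead of $k$ calls. A characterization of this kind, by Hellinger distance and with larger overhead, is due to [6].

For constant $\gamma$, Theorem 3 reaches $\alpha+\beta\le1/16$ as soon as $m\gtrsim k$ and $mq\gtrsim k^2$. Both conditions are necessary in the worst case, the first by Counterexample 1 and the second by Theorem 2. The hybrid argument is the endpoint $q=1$ of this trade-off.

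#### 3.2.2 Application II: Error Exponents of Efficient Tests

Write $D_{\rm Ch}(P,Q)=-\min_{\lambda\in[0,1]}\ln\sum_xP(x)^{1-\lambda}Q(x)^\lambda$ for the Chernoff information.

**Corollary 2.** *Suppose $|\ln(Q(x)/P(x))|\le L$ for all $x$. Let $T$ be a $k$-sample test with errors $\alpha,\beta$, and put $\Delta=2L/\sqrt k+3/k$. Each of the following holds for some program over the sections of $T$ with length and width $\mathrm{poly}(k,1+L)$.*

1. *If $\alpha+\beta\le1$, then $D_{\rm Ch}(P_s,Q_s)\ge\frac1k\ln\frac1{\alpha+\beta}-\Delta$.*
2. *If $\beta\le\frac18$, then $D_{\rm KL}(Q_s\|P_s)\ge\frac1k\ln\frac1\alpha-\Delta$.*

By the classical theorems of Chernoff and Stein, additive tests attain the left-hand sides as exponents. So, up to $\Delta$ and a polynomial change in circuit size, joint processing improves neither exponent.

## 4 Principles for Constructing the Score

### 4.1 The Difficulty with Merging

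A natural construction grows a decision tree of depth $q$, splitting each cell by its most informative section. Such a tree has $2^q$ leaves, so cells must be merged. Merging causes a problem. The layers no longer refine one another, and a tuple on which $T$ has little advantage at one layer may give it a large advantage at the next. Nor can we stop refining that tuple, since the program sees only one of its coordinates.

We therefore compare the *last* layer with $T$ at *every* layer and average the comparisons. The averaging takes place in a Markov chain with the same layer marginals as the program. In that chain the last node nearly determines the likelihood ratio of the whole path.

### 4.2 Three Principles

For a node $u$, let $P(u)$ be the probability of reaching it and $P(\cdot\mid u)$ the conditional law of $x$, and likewise for $Q$. The *angle* of $f$ at $u$ is

$$\theta_u(f)=\Big|\arcsin\sqrt{Q(f=1\mid u)}-\arcsin\sqrt{P(f=1\mid u)}\Big|.$$

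The construction has three parameters: a length $q$, a grid size $\eta$, and a cap $\Lambda$ that is a positive multiple of $\eta$. Besides its layers, the program has two sinks $\top$ and $\bot$.

> **Construction.** Layer $0$ has one node, with label $0$. For $t=0,\dots,q-1$ and each node $u$ of layer $t$, with label $\lambda(u)$:
>
> **(I) Split by angle.** Choose $f_u\in\mathcal F$ maximizing $\theta_u(f)$, and call the maximum $\theta(u)$. For $a\in\{0,1\}$ write $P(a|u)=P(f_u=a\mid u)$, and likewise for $Q$.
>
> **(II) Accumulate evidence.** If $Q(a|u)=0$, edge $a$ goes to $\bot$. Otherwise, if $P(a|u)=0$, it goes to $\top$. In the remaining case let $\lambda'$ be $\lambda(u)$ plus a multiple of $\eta$ within $\eta$ of $\ln\frac{Q(a|u)}{P(a|u)}$.
>
> **(III) Merge by label.** That edge goes to $\top$ if $\lambda'>\Lambda$, to $\bot$ if $\lambda'<-\Lambda$, and otherwise to the node of layer $t+1$ with label $\lambda'$.
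>
> The score is the label reached in layer $q$, or $2k\Lambda$ at $\top$, or $-2k\Lambda$ at $\bot$.

Every node other than a sink has $P(u),Q(u)>0$, so the construction is well defined. Counting the sinks, its width is at most $2\Lambda/\eta+3$.

Step (I) searches over all contexts. It is enough to search over a random set of them, and this gives a uniform algorithm.

**Theorem 4.** *There is an algorithm that takes $w$, $\epsilon\in(0,1]$, $\delta\in(0,\frac12]$, samples from $P$ and $Q$, and oracle access to $T$, and uses $\mathrm{poly}(k,1/\epsilon,1/\delta)$ samples, calls and arithmetic operations. It outputs an additive test $\varphi$ whose score makes at most $\lceil18k\ln(1/\delta)/\epsilon^2\rceil$ calls to $T$, and*

$$\mathbb E\,R_w(\varphi)\le(1+\epsilon)R_w(T)+2\delta .$$

## 5 Related Work

Halevi and Rabin [9] and Geier [10] sharpened the hybrid bound from $ka$ to essentially $1-(1-a)^k$, where $a$ is the single-sample advantage. The closest works to ours are [6, 7]. They give instance-wise characterizations with additive error, building on regularity [8] and multicalibration [11]. The supersimulators of [7] remove the gap between the two circuit sizes by letting the size bound depend on the distributions. We instead bound the cost of converting a given test. Livni and Mansour [12] show that multi-sample discriminators are more expressive when the class must be fixed before the distributions, whereas our score depends on $P$ and $Q$. Richter et al. [13] relate Jensen–Shannon divergence to sample size without computational limits. Meyer et al. [14] define a computational relative entropy of quantum states through many-copy tests. The Stein part of Corollary 2 is close in spirit to characterizations of pseudoentropy [15].

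Our construction descends from boosting. The square-root potential is due to Kearns and Mansour [16], and boosting by branching programs to Mansour and McAllester [17]. Long and Servedio [18] analyze such programs as random walks on a line, and Gopalan et al. [19] use branching programs for multicalibrated importance weights. What we add is the comparison of one program with a joint test at all layers at once.

Query lower bounds with advice are known for hardness amplification [20]. We remove advice by the moment method of [21, 22], and we handle adaptive calls with a reference channel, as in Hayashi [23].

## 6 Conclusion

Any joint test can be replaced by a sum of scores with $O(k\log(1/\delta))$ calls per sample, at a fixed relative loss and an additive loss $\delta$. This order is optimal for black-box reductions, and the leading constant is $8/\pi^2$ for accurate tests. We have not determined the best dependence on $\epsilon$ in Theorem 1(a) or on $\delta$ in Theorem 1(b). Our lower bound does not cover reductions that inspect the code of the test.

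## Appendix A: Upper Bound

### A.1 The Markov Surrogate

Run the construction of Sec. 4.2 and put $\zeta=q\eta$. For a path $h$ with nodes $u_0,u_1,\dots$ and edge bits $a_0,a_1,\dots$, define

$$\hat P(h)=\prod_tP(a_t|u_t),\qquad\hat Q(h)=\prod_tQ(a_t|u_t).$$

These are the laws of two Markov chains. The true path of $x\sim P$ need not be Markov. However, the true process and the chain both satisfy the recursion

$$P(v)=\sum_{(u,a)\to v}P(u)P(a|u).$$

By induction on the layer, they visit each node and each sink with the same probability. The same holds for $Q$. In particular, the score has the same law in the true process and in the chain.

Call a path *complete* if it reaches layer $q$ without entering a sink. By step (II), the final label of a complete path is within $\zeta$ of $\ln(\hat Q(h)/\hat P(h))$. A path ending in $\top$ has $\hat P(h)\le e^{\zeta-\Lambda}\hat Q(h)$, and symmetrically for $\bot$. Summing over paths gives

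$$P(\top)\le e^{\zeta-\Lambda},\qquad Q(\bot)\le e^{\zeta-\Lambda}. \tag{2}$$

Below, $\mathbf h$ ranges over $k$-tuples of complete paths, $u_{t,i}$ is the node of path $i$ in layer $t$, and $\hat P(\mathbf h),\hat Q(\mathbf h)$ are products over the $k$ paths. Define

$$\mu(\mathbf h)=\min\{w_0\hat P(\mathbf h),w_1\hat Q(\mathbf h)\},\qquad B(\mathbf h)=\sqrt{\hat P(\mathbf h)\hat Q(\mathbf h)},\qquad\Theta(\mathbf h)=\frac1q\sum_{t=0}^{q-1}\sum_{i=1}^k\theta(u_{t,i}),$$

and let $M=\sum_{\mathbf h}\mu(\mathbf h)$. Note that $\mu\le B/2$ and $M\le1/2$.

### A.2 Three Lemmas

**Lemma 1.** *Some deterministic threshold gives $R_w(\varphi)\le e^{k\zeta}M+ke^{\zeta-\Lambda}$.*

*Proof.* Let $c$ be $\ln(w_0/w_1)$ clipped to $[-(k+1)\Lambda,k\Lambda]$. The risk depends only on the law of the scores, so we compute it in the chains.

If some path ends in $\top$ and none in $\bot$, the sum is at least $(k+1)\Lambda$ and $\varphi=1$. If some path ends in $\bot$ and none in $\top$, the sum is at most $-(k+1)\Lambda$ and $\varphi=0$. By (2), tuples that involve a sink contribute at most $ke^{\zeta-\Lambda}$ to the risk.

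On a complete tuple the sum lies in $[-k\Lambda,k\Lambda]$, so the clipping has no effect. The sum is within $k\zeta$ of $\ln(\hat Q(\mathbf h)/\hat P(\mathbf h))$. Hence $\varphi=1$ implies $w_0\hat P(\mathbf h)\le e^{k\zeta}\mu(\mathbf h)$, and $\varphi=0$ implies $w_1\hat Q(\mathbf h)\le e^{k\zeta}\mu(\mathbf h)$. ∎

Let $g(y)=1-\sin(\min\{y,\pi/2\})$. On $[0,\infty)$ this function is nonnegative, nonincreasing and convex, and $g(y)\ge1-y$.

**Lemma 2.** *If the sections of $T$ lie in $\mathcal F$, then $R_w(T)\ge\sum_{\mathbf h}\mu(\mathbf h)\,g(\Theta(\mathbf h))$.*

*Proof.* Fix $t<q$ and a tuple $\sigma=(\sigma_1,\dots,\sigma_k)$ of non-sink nodes of layer $t$. Conditioned on each $x_i$ reaching $\sigma_i$, the samples remain independent. Let $H_i$ be the probability that $T=1$ when $x_j\sim Q(\cdot\mid\sigma_j)$ for $j\le i$ and $x_j\sim P(\cdot\mid\sigma_j)$ for $j>i$.

The pair $(H_{i-1},H_i)$ is an average, over contexts $z$, of the pairs $\big(P(T_{i,z}=1\mid\sigma_i),\,Q(T_{i,z}=1\mid\sigma_i)\big)$. The function

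$$\sqrt{pp'}+\sqrt{(1-p)(1-p')}=\cos\big(\arcsin\sqrt p-\arcsin\sqrt{p'}\big) \tag{3}$$

is jointly concave in $(p,p')$, and it is at least $\cos\theta(\sigma_i)$ at each of those pairs. Therefore

$$\big|\arcsin\sqrt{H_i}-\arcsin\sqrt{H_{i-1}}\big|\le\theta(\sigma_i).$$

Sum over $i$ and use $\sin^2y-\sin^2y'=\sin(y-y')\sin(y+y')$. This gives

$$H_0+1-H_k\ge g\Big(\sum_i\theta(\sigma_i)\Big). \tag{4}$$

Put $\mu_t(\sigma)=\min\{w_0\prod_iP(\sigma_i),\,w_1\prod_iQ(\sigma_i)\}$. The inputs that reach $\sigma$ contribute at least $\mu_t(\sigma)(H_0+1-H_k)$ to $R_w(T)$.

The chains have the true layer marginals, and a minimum of sums is at least the sum of the minima. So $\mu_t(\sigma)$ is at least the sum of $\mu(\mathbf h)$ over the complete tuples passing through $\sigma$. Since $g\ge0$,

$$R_w(T)\ge\sum_\sigma\mu_t(\sigma)\,g\Big(\sum_i\theta(\sigma_i)\Big)\ge\sum_{\mathbf h}\mu(\mathbf h)\,g\Big(\sum_i\theta(u_{t,i})\Big). \tag{5}$$

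Average (5) over $t$ and apply Jensen's inequality to $g$. ∎

**Lemma 3.** *We have $\sum_{\mathbf h}B(\mathbf h)\exp\big(q\Theta(\mathbf h)^2/(2k)\big)\le1$. Consequently,*

$$\sum_{\mathbf h}B(\mathbf h)\Theta(\mathbf h)\le\sqrt{2kD/q},\qquad\text{where } D=1-\sum_{\mathbf h}B(\mathbf h). \tag{6}$$

*Proof.* By (3), every node $u$ that is split satisfies

$$\sum_a\sqrt{P(a|u)Q(a|u)}=\cos\theta(u)\le e^{-\theta(u)^2/2}.$$

Summing out the edges of a single complete path, from the last to the first, gives

$$\sum_h\sqrt{\hat P(h)\hat Q(h)}\,\exp\Big(\tfrac12\sum_{t<q}\theta(u_t)^2\Big)\le1.$$

Multiply $k$ copies of this inequality. By Cauchy–Schwarz, $\sum_{t,i}\theta(u_{t,i})^2\ge q\Theta^2/k$, which proves the first claim. Then $e^y\ge1+y$ gives $\sum B\Theta^2\le2kD/q$. Another application of Cauchy–Schwarz, with $\sum B\le1$, gives (6). ∎

### A.3 Proof of Theorem 1

Let $\Lambda$ be the least multiple of $\eta$ that is at least $1+\ln(4k/\delta)$. In both cases we will have $\zeta\le1$, so $ke^{\zeta-\Lambda}\le\delta/4$.

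**Case (a).** Take $\eta=\tau/(4kq)$. Bound the tuples with $\Theta\le\tau$ by Lemma 2, and the others by Lemma 3 and $\mu\le B/2$:

$$M\le\frac{R_w(T)}{1-\sin\tau}+\frac12e^{-q\tau^2/(2k)}\le\frac{R_w(T)}{1-\sin\tau}+\frac\delta2.$$

Since $e^{k\zeta}=e^{\tau/4}<3/2$, Lemma 1 gives $R_w(\varphi)\le CR_w(T)+\delta$.

The function $e^{\tau/4}/(1-\tau)$ is convex on $[0,\frac13]$, equals $1$ at $0$, and is less than $2$ at $\frac13$. Hence

$$C\le\frac{e^{\tau/4}}{1-\tau}\le1+3\tau\qquad\text{for }\tau\le\tfrac13. \tag{7}$$

**Case (b).** Take $\eta=\delta/(4kq)$. Lemma 2, the bound $g(y)\ge1-y$, and (6) give

$$M\le R_w(T)+\tfrac12\sqrt{2k/q}\le R_w(T)+\delta/2.$$

Since $M\le\frac12$, we have $e^{\delta/4}M\le M+\delta/4$. Lemma 1 gives $R_w(\varphi)\le R_w(T)+\delta$.

In both cases the width $2\Lambda/\eta+3$ is $\mathrm{poly}(k,q)$, and the program depends on neither $w$ nor $T$.

**Both errors at once.** The error pairs of randomized thresholds form a polygon, the convex hull of finitely many points. Suppose it misses the quadrant

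$$\{(\alpha',\beta'):\ \alpha'\le C\alpha(T)+\delta,\ \beta'\le C\beta(T)+\delta\}.$$

Strict separation gives nonnegative weights $w$ such that every threshold has $R_w(\varphi)>CR_w(T)+\delta$. A small perturbation makes both weights positive and preserves the inequality. This contradicts the bounds above. ∎

## Appendix B: Lower Bound

### B.1 A Ladder of Coins

Write $D_{1+\nu}(U\|V)=\frac1\nu\ln\sum U^{1+\nu}V^{-\nu}$ for the Rényi divergence. We identify a number $p\in[0,1]$ with $\mathrm{Bern}(p)$.

**Lemma 4.** *For $k\ge k_0(\nu)$ there are $0=p_0<\dots<p_k=1$ and $r_1,\dots,r_k\in[0,1]$ such that, for every $l$ and each $p\in\{p_{l-1},p_l\}$,*

$$D_{1+\nu}(r_l\|p)\le D_*:=(1+2\nu)\frac{\pi^2}{8k^2}.$$

*Proof.* Let $J=\lfloor\sqrt k\rfloor$ and $\vartheta=\pi/(2(k-4J))$, so that $\vartheta^2/2=(1+o(1))\pi^2/(8k^2)$. Divide $[0,\pi/2]$ into $k$ steps. The first $3J$ and the last $3J$ have length $\vartheta/3$, and the others have length $\vartheta$. Let $p_0,\dots,p_k$ be the squared sines of the division points.

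For $r=\sin^2y$ and $p=\sin^2y'$ with $0<p<1$,

$$\chi^2(r\|p)=\frac{4\sin^2(y-y')\sin^2(y+y')}{\sin^2(2y')}.$$

On a short step, take $r_l=\sin^2y$ with $y$ the endpoint nearer to $\{0,\pi/2\}$. The divergence from that endpoint is zero. For the other endpoint $y'$ we have $\sin(y+y')\le\sin(2y')$ when $k$ is large. Hence $D_{1+\nu}\le D_2\le\chi^2\le4\vartheta^2/9<\vartheta^2/2$.

On a long step, take $y$ to be the midpoint. Both endpoints $y'$ lie in $[J\vartheta,\pi/2-J\vartheta]$, and $|y-y'|=\vartheta/2$. So the ratios $\sin y/\sin y'$, $\cos y/\cos y'$ and $\sin(y+y')/\sin(2y')$ are $1+O(1/J)$, uniformly over the steps. It follows that $\chi^2\le(1+o(1))\vartheta^2$ and that both likelihood ratios are $1+o(1)$. The second-order Taylor expansion of $x^{1+\nu}$ at $1$ now gives $D_{1+\nu}\le(1+o(1))(1+\nu)\vartheta^2/2$. For large $k$ both bounds are at most $D_*$. ∎

### B.2 Proof of Theorem 2

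**The instance.** Draw independent uniform bits $\omega_1,\dots,\omega_N$. A point $(i,e)\in\mathcal X$ has *index* $i$ and *class* $e\oplus\omega_i$. Let $P$ and $Q$ be uniform on the points of class $0$ and class $1$, respectively.

On tuples with a repeated index, set $T=0$. On each other tuple, independently given $\omega$, set $T=1$ with probability $p_l$, where $l$ is the number of its points of class $1$. Since $p_0=0$ and $p_k=1$, almost every realization has $\alpha(T)=0$ and $\beta(T)\le k^2/N$.

**Repeated rounds.** Fix one separable test. Let $Z=1-(\alpha+\beta)/2$ be its success probability, viewed as a function of the instance.

Play $n=\lceil4b/\rho\rceil\le5b/\rho$ rounds on the same random instance. In each round, draw a uniform bit $Y$, independent uniform indices $i_1,\dots,i_m$, and fresh coins for the test. Run the test on the points $x_j=(i_j,\omega_{i_j}\oplus Y)$. The round succeeds if the output is $Y$. The probability that all rounds succeed is $\mathbb EZ^n$.

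After each round, reveal $Y$, the samples, the coins, all calls and answers, and $\omega_i$ for every index that occurred. Before any round, the set $K$ of revealed indices has size at most $(n-1)m(qk+1)$. Conditioned on this history, the bits outside $K$ are independent and uniform. Given $\omega$, the unqueried entries of $T$ keep their original law. We show that the next round fails with conditional probability at least $3\rho/4$.

**A stopped round.** Draw the indices first, and abort if two coincide or one lies in $K$. Otherwise reveal the samples and the coins, and run the $m$ algorithms in order. Abort if algorithm $j$ is about to make a call containing an index $i_{j'}$ with $j'\ne j$. An aborted round outputs $0$.

The index $i_{j'}$ is uniform and independent of the history, the instance, and the run of algorithm $j$. So the abort probability is at most

$$\frac{m|K|+m^2(qk+1)}N\le\frac{nm^2(qk+1)}N\le\frac\rho4 .$$

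Just before answering a call, reveal the bits $\omega_i$ of its indices other than $i_1,\dots,i_m$. Let $V_y$ be the law of the whole stopped view given $Y=y$.

The second coordinates of the samples are uniform under both values of $y$, and so are the newly revealed bits. Hence $V_0$ and $V_1$ differ in only one kind of step: the answer to a new call by algorithm $j$ whose indices are distinct and include $i_j$. That answer has law $p_{l-1}$ under one value of $y$ and $p_l$ under the other, where $l$ is determined by the view so far.

Define a reference law $U$ by answering these calls with $r_l$ and leaving all other steps unchanged. There are at most $qm$ such calls. Summing out the steps from the last to the first and using Lemma 4, we get

$$D_{1+\nu}(U\|V_y)\le qmD_*\qquad(y=0,1).$$

By Hölder's inequality, every event $E$ satisfies $V_y(E)\ge U(E)^{1+1/\nu}e^{-qmD_*}$.

One of the two outputs has probability at least $\frac12$ under $U$. Under the opposite value of $Y$, this output has probability at least $2^{-1-1/\nu}e^{-qmD_*}=2\rho$. So the stopped round fails with probability at least $\rho$, and the actual round fails with probability at least $3\rho/4$.

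**Removing the advice.** We have shown that $\mathbb EZ^n\le(1-3\rho/4)^n$. By Markov's inequality,

$$\Pr\big[Z\ge1-\rho/2\big]\le\Big(\frac{1-3\rho/4}{1-\rho/2}\Big)^n\le e^{-n\rho/4}<2^{-b}.$$

A union bound over the list leaves an instance on which every listed test has $Z<1-\rho/2$, that is, $\alpha+\beta>\rho$. ∎

### B.3 Proof of Corollary 1

For sufficiency, apply Theorem 1(a) with $\delta/4$ in place of $\delta$. Let $\tau\to\pi/2$ slowly enough that $C(\alpha(T)+\beta(T))\le\delta/2$.

For necessity, apply Theorem 2 with $m=k$ and $b=\lceil\sqrt{2N}\rceil$. For large $N$ the condition on $N$ holds and $k^2/N\le\delta^2$. A listed test with $\alpha+\beta\le\delta$ then forces $\rho<\delta$, so

$$q\ge\frac{8k}{(1+2\nu)\pi^2}\Big(\ln\frac1\delta-\Big(2+\frac1\nu\Big)\ln2\Big).$$

Since $\nu>0$ is arbitrary, the claim follows. ∎

## Appendix C: The Jensen–Shannon Value

*Proof of Theorem 3.* We use the standard comparison (see [24, App. A.4])

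$$(\ln2)H^2\le D_{\rm JS}\le H^2,\qquad\text{where } H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}.$$

Put $\kappa=\gamma^2\min\{q,k\}/(8k^2)$. Run the construction with $\zeta=\kappa/4$ and with $\Lambda$ the least multiple of $\eta$ that is at least $1+2\ln(8/\kappa)$. Take $w_0=w_1=\frac12$.

Lemma 2 and (6) give $1-\gamma\ge2M-\sqrt{2kD/q}$. Writing $B$ as the geometric mean of $\min\{\hat P,\hat Q\}$ and $\max\{\hat P,\hat Q\}$, Cauchy–Schwarz gives $(1-D)^2\le2M(2-2M)$. Hence $1-2M\le\sqrt{2D}$. Together these yield

$$\gamma\le\sqrt{2D}\,\big(1+\sqrt{k/q}\big),\qquad\text{so}\qquad D\ge k\kappa .$$

Let $B_1=\sum_h\sqrt{\hat P(h)\hat Q(h)}$, summed over single complete paths. Then $D=1-B_1^k\le k(1-B_1)$, so $B_1\le1-\kappa$.

Now let $u$ be a node of layer $q$ with label $\lambda$. Every path to $u$ has $e^{\lambda-\zeta}\le\hat Q(h)/\hat P(h)\le e^{\lambda+\zeta}$. Therefore

$$\sqrt{P(u)Q(u)}\le e^{(\lambda+\zeta)/2}P(u)\le e^\zeta\sum_{h\to u}\sqrt{\hat P(h)\hat Q(h)}.$$

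By (2), each sink contributes at most $e^{(\zeta-\Lambda)/2}\le\kappa/8$ to the sum $\sum\sqrt{P_sQ_s}$. Thus

$$1-H^2(P_s,Q_s)\le e^{\kappa/4}(1-\kappa)+\kappa/4\le1-\kappa/4.$$

The first claim follows because $(\ln2)/32>1/50$.

For the converse, the likelihood-ratio test on $m$ values of $s$ is additive; infinite log-ratios can be replaced by large finite numbers. It satisfies

$$\alpha+\beta=\sum\min\{P_s^m,Q_s^m\}\le(1-H^2)^m\le e^{-mD_{\rm JS}}. \qquad ∎$$

## Appendix D: Error Exponents

*Proof of Corollary 2.* For any score, $\ell=\ln(Q_s/P_s)$ satisfies $|\ell|\le L$. Let $S$ be the sum of $\ell$ over $k$ samples.

**Chernoff exponent.** Apply Theorem 1(a) with $\epsilon=1$ and $\delta=(\alpha+\beta)/2\ge e^{-kL}/2$. The additive test has total error at most $3(\alpha+\beta)$.

The function $\lambda\mapsto\sum P_s^{1-\lambda}Q_s^\lambda$ is convex and equals $1$ at $0$ and at $1$. So it has a minimizer in $[0,1]$ where its derivative vanishes. Under the corresponding tilted law $U\propto P_s^{1-\lambda}Q_s^\lambda$, the variable $\ell$ has mean zero, and

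$$\min\{P_s^k,Q_s^k\}\ge U^ke^{-kD_{\rm Ch}-|S|}.$$

By Chebyshev's inequality, $|S|\le L\sqrt{2k}$ with $U^k$-probability at least $\frac12$. Hence $3(\alpha+\beta)\ge\frac12e^{-kD_{\rm Ch}-L\sqrt{2k}}$, which proves item 1.

**Stein exponent.** Here $\alpha\ge\frac78e^{-kL}$. Apply Theorem 1(a) with $\epsilon=1$ and $\delta=\min\{\alpha,\frac14\}$. Then $\alpha(\varphi)\le3\alpha$ and $\beta(\varphi)\le\frac12$.

Under $Q_s^k$, Chebyshev's inequality gives $S\le kD_{\rm KL}+2L\sqrt k$ with probability at least $\frac34$. With probability at least $\frac14$, this holds and also $\varphi=1$. A change of measure gives $3\alpha\ge\frac14e^{-kD_{\rm KL}-2L\sqrt k}$, which proves item 2.

In both cases $\ln(1/\delta)=O(kL+1)$, so the program has polynomial length and width. ∎

## Appendix E: Learning the Score

*Proof of Theorem 4.* Draw $N$ points from each distribution. Until the last step, $P$ and $Q$ denote the empirical distributions and $\tilde R_w$ the risk under them. All node probabilities can then be computed exactly. We use the parameters of Theorem 1(a) with $\tau=\epsilon/3$, and the threshold of Lemma 1.

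**Sampling contexts.** For layer $t$ and position $i$, define a law $\Gamma_{t,i}$ on contexts as follows. Draw $x_j\sim P$ independently for $j\ne i$. For each $j<i$, if $x_j$ reaches a non-sink node $u$ of layer $t$, replace it by a fresh draw from $Q(\cdot\mid u)$.

Draw $G=\lceil8k/\delta\rceil$ contexts from each $\Gamma_{t,i}$. In step (I) at layer $t$, maximize only over the resulting $kG$ sections. Lemmas 1 and 3 do not use maximality, so they still hold.

**Replacing Lemma 2.** Define

$$\xi_t=\sum_{i=1}^k\sum_uP(u)\Pr_{z\sim\Gamma_{t,i}}\big[\theta_u(T_{i,z})>\theta(u)\big],$$

where $u$ ranges over the non-sink nodes of layer $t$. A fresh context strictly beats $G$ independent copies with probability at most $1/(G+1)$. So $\mathbb E\xi_t\le k/G$, conditionally on the sample and the earlier layers.

The difference between the two acceptance probabilities of a section is at most its angle, and at most $1$. In the notation of Lemma 2, this gives

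$$H_i-H_{i-1}\le\theta(\sigma_i)+\Pr_z\big[\theta_{\sigma_i}(T_{i,z})>\theta(\sigma_i)\big],$$

where $z$ is the hybrid context for $\sigma$. Mixing these context laws with weights $\prod_{j\ne i}P(\sigma_j)$ gives a sub-measure of $\Gamma_{t,i}$. Also $\mu_t(\sigma)\le\prod_jP(\sigma_j)$. So the last term, summed over $i$ and weighted by $\mu_t(\sigma)$, totals at most $\xi_t$.

Since $H_0+1-H_k\ge0$, inequality (5) holds with $\max\{1-y,0\}$ in place of $g(y)$ and with $\tilde R_w(T)+\xi_t$ on the left. The argument of Case (a), together with (7), now yields

$$\mathbb E\tilde R_w(\varphi)\le(1+\epsilon)\big(\mathbb E\tilde R_w(T)+k/G\big)+\delta . \tag{8}$$

**Returning to the true distributions.** When $k$ draws from an empirical distribution use distinct sample positions, they are independent draws from the true distribution. Hence $\mathbb E\tilde R_w(T)\le R_w(T)+k^2/N$.

Let $W=2\Lambda/\eta+3$ and $d=qWk$. The learned program is described by its edges and section positions, with at most $(kW^2)^{qW}$ choices, and by at most $d$ positions in the pooled sample. Fix such a description and one of the at most $2^W$ sets of score values. Conditioned on the points named in the description, the remaining points are independent and have their original laws.

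For $N\ge d$, Hoeffding's inequality and a union bound show that the total variation distance between the empirical and true laws of the learned score has expectation $O(\sqrt{d\ln N/N})$, under either distribution. Therefore

$$\mathbb E\big|R_w(\varphi)-\tilde R_w(\varphi)\big|=O\big(k\sqrt{d\ln N/N}\big).$$

Choose $N=\mathrm{poly}(k,1/\epsilon,1/\delta)$ so that this is at most $\delta/2$ and $k^2/N\le\delta/8$. Substituting into (8) gives $\mathbb ER_w(\varphi)\le(1+\epsilon)R_w(T)+2\delta$. ∎
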